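# A SHORT PROOF OF DONOHO'S THEOREM ON THE NONEXISTENCE OF UPPER CONFIDENCE BOUNDS

Claude

*Autonomous unpublished manuscript*

Donoho (1988) showed that a strongly nonparametric model admits no nontrivial upper confidence bound for five kinds of functional: the number of modes, the number of mixture components (from an infinite identifiable family), the $\mathbf L_p$-norms of the density and its derivatives (other than the constant $\int f$), Fisher information and negentropy. This note gives an elementary proof. We contaminate a distribution until the functional is large and observe that no value is skipped on the way. For the continuous functionals, this replaces weak compactness and interpolation inequalities by the continuity of a convex function of one variable. The semicontinuity behind Donoho's lower bounds for modes, norms and Fisher information is also proved in a few lines.

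*Key words and phrases.* One-sided inference, dense graph condition, contamination, convex functionals, multimodality.

## 1. Introduction

For a distribution $F$ on the line with density $f$, consider the norms, Fisher information and negentropy,

$$L_p^k(F)=\|f^{(k)}\|_p,\qquad I(F)=\int (f')^2/f,\qquad \Lambda(F)=\int f\log f. \tag{1.1}$$

Consider also the number of modes $M(F)$, and the least number $K(F)$ of members of a given family $\{H_\theta\}$ needed to write $F$ as a mixture.

The main theorem of Donoho (1988) says that a sample alone cannot bound these quantities from above. It has two parts. His Theorem 2.1 shows that a *dense graph condition* rules out upper confidence bounds. His Theorem 2.2 verifies that condition for the functionals just listed.

The first part descends from Bahadur and Savage (1956), and the limiting argument behind it is now standard. Versions appear in Gleser and Hwang (1987), Dufour (1997), Pfanzagl (1998) and Bertanha and Moreira (2020). Such results assume something like the dense graph condition, so the work lies in the second part. The only verification we know for the whole list is Donoho's. It constructs singular densities, approximates them by regular ones, and proves divergence by means of Alaoglu's theorem and an inequality of Magaril-Il'yaev.

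Here we mix $F$ with one narrow Gaussian and apply the intermediate value theorem to the mixing weight. For $M$ and $K$ we add components one at a time and use the discrete form of the same principle. Contamination itself is an old device. It is used by Bahadur and Savage for the mean and by Donoho for $M$ and $K$. See also Tibshirani and Wasserman (1988) and, for entropy over convex families, Pichler, Piantanida and Koliander (2020).

Section 2 proves both parts. As in the original proof, the dense graph condition is verified at interior points of the model, and this gives the statistical conclusion for the whole model. Section 3 treats lower bounds. Section 4 compares the proofs and explains the qualifications that the original statement needs. The Appendix contains a lemma on counting modes.

*Some notation.* Let $\Phi_h$ be the centered Gaussian distribution with standard deviation $h$, and $\phi_h$ its density. A *zigzag with $m$ peaks* for a function $u$ is a sequence $x_0<\dots<x_{2m}$ with

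$$u(x_0)<u(x_1)>u(x_2)<\dots>u(x_{2m}).$$

Let $\operatorname{pk}(u)$ be the supremum of such $m$. For a smooth density, this is the number of downcrossings of the derivative, that is, the number of modes.

Following Donoho, we define $M$, $L_p^k$ and $I$ at an arbitrary $F$ by smoothing:

$$J(F)=\sup_{h>0}J(\Phi_h*F), \tag{1.2}$$

where the right side is computed from the smooth density $\phi_h*F$. The supremum equals his limit as $h\to0$. For $M$ this is shown in Lemma A.1. For $L_p^k$ and $I$ it holds because, by Jensen's inequality, convolution cannot increase the expressions in (1.1). The same fact, with Fatou's lemma and almost everywhere convergence of $\phi_h*f^{(k)}$, shows that (1.2) agrees with (1.1) whenever the weak derivatives exist and (1.1) is finite.

We put $K(F)=\infty$ if $F$ is not a finite mixture, and $\Lambda(F)=\infty$ unless $F$ has a density with $f\log f$ integrable.

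## 2. Impossibility of upper bounds

Give the distributions the topology of the variation distance

$$\tau(F,G)=\sup_{0\le\Psi\le1}\Big|\int\Psi\,dF-\int\Psi\,dG\Big|.$$

For an event $A$ determined by $n$ independent observations,

$$|P_F(A)-P_G(A)|\le n\,\tau(F,G). \tag{2.1}$$

To see this, change the laws of the observations from $F$ to $G$ one at a time. At each step, take $\Psi$ to be the conditional probability of $A$ given the observation being changed.

Let $\mathbf F$ be the model, let $J$ be a functional with values in $\mathbf J\subset[-\infty,\infty]$, and put $B=\sup\mathbf J$. A confidence set $C_n$ is a closed subset of $[-\infty,\infty]$, determined by the sample, for which each $\{j\in C_n\}$ is an event.

**DEFINITION.** $J$ satisfies the *dense graph condition* (DGC) over $\mathbf F_0\subset\operatorname{dom}J$ if every pair $(F,j)\in\mathbf F_0\times\mathbf J$ with $j\ge J(F)$ is a limit of pairs $(G,J(G))$ with $G\in\mathbf F_0$.

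**THEOREM 2.1.** *Suppose that $J$ satisfies DGC over a dense subfamily $\mathbf F_0$ of $\mathbf F$. Then every confidence set satisfies*

$$\inf_{F\in\mathbf F\cap\operatorname{dom}J}P_F\{J(F)\in C_n\}\le\inf_{F\in\mathbf F}P_F\{B\in C_n\}. \tag{2.2}$$

*In particular, if $\sup_{F\in\mathbf F}P_F\{B\notin C_n\}=1$, the infimum of the coverage probability is $0$.*

Donoho's Theorem 2.1 is the last assertion with $\mathbf F_0=\mathbf F\cap\operatorname{dom}J$.

**PROOF.** Let $c$ be the left side of (2.2), and put

$$S=\{(F,j)\in\mathbf F\times[-\infty,\infty]:P_F\{j\in C_n\}\ge c\}.$$

This set is closed. Indeed, if $(G_m,j_m)\in S$ tends to $(F,j)$, then (2.1), Fatou's lemma and the closedness of $C_n$ give

$$c\le\limsup_m P_F\{j_m\in C_n\}\le P_F\{j\in C_n\}.$$

Since $S$ contains the graph of $J$, DGC shows that it contains $(F,B)$ for every $F\in\mathbf F_0$. Being closed, it then contains $(F,B)$ for every $F\in\mathbf F$. □

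**DEFINITION.** A model is *strongly nonparametric* if each of its members is a limit of its interior points.

**THEOREM 2.2.** *Let $J$ be one of the following:*

1. *$L_p^k$, where $k\ge0$, $1\le p\le\infty$ and $(k,p)\ne(0,1)$;*
2. *$I$;*
3. *$\Lambda$;*
4. *$K$, where the family $\{H_\theta\}$ is infinite and its finite mixtures are identifiable;*
5. *$M$.*

*Let $J(F)<j<\infty$, with $j$ an integer in cases 4 and 5. Then every neighborhood of $F$ contains a $G$ with $J(G)=j$.*

*Consequently, $J$ satisfies DGC over the interior of any model, and (2.2) holds with $B=\infty$ for every strongly nonparametric model.*

**PROOF.** The consequences follow from the first assertion and Theorem 2.1, since $(F,\infty)$ either lies on the graph or is a limit of such pairs $(F,j)$. To prove the first assertion, fix $0<\varepsilon<1$.

*Convex functionals.* In cases 1–3 put

$$G_t=(1-t)F+t\Phi_h,\qquad 0\le t\le1,$$

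so that $\tau(F,G_t)\le t$. We first check that $J(G_\varepsilon)\to\infty$ as $h\to0$.

1. By the triangle inequality and scaling,
$$L_p^k(G_\varepsilon)\ge\varepsilon h^{1/p-k-1}\|\phi_1^{(k)}\|_p-L_p^k(F).$$

2. The density $g=\phi_h*G_\varepsilon$ vanishes at infinity and is at least $\varepsilon\phi_{\sqrt2h}$. By Cauchy–Schwarz,
$$I(G_\varepsilon)^{1/2}\ge\Big(\int (g')^2/g\Big)^{1/2}\ge\int|g'|\ge g(0)\ge\frac{\varepsilon}{2\sqrt\pi\,h}.$$

3. Integrate $(a+b)\log(a+b)\ge a\log a+b\log b$ with $a=(1-t)f$ and $b=t\phi_h$. For every $t$, this gives
$$\Lambda(G_t)\ge(1-t)\Lambda(F)+t\{\Lambda(\Phi_1)-\log h\}-\log2.$$
The integrand of $\Lambda(G_t)$ is integrable, since it is also at most $(1-t)f\log f+t\phi_h\log\phi_h$.

Now fix $h$ with $J(G_\varepsilon)>j$. Norms, $y^2/x$ and $x\log x$ are convex, and (1.2) preserves convexity. Thus $t\mapsto J(G_t)$ is convex and finite on $[0,1]$, hence continuous on $(0,1)$. For small $t>0$,

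$$J(G_t)\le(1-t)J(F)+tJ(\Phi_h)<j.$$

Therefore $J(G_t)=j$ for some $t\in(0,\varepsilon)$.

*Discrete functionals.* For $K$, let $H_1,\dots,H_j$ be distinct members of the family. For $M$, let $H_i$ be the point mass at $i$. With $\eta=\varepsilon/j$, put

$$G_i=\frac{F+\eta(H_1+\dots+H_i)}{1+i\eta},\qquad 0\le i\le j.$$

All these distributions lie within $\varepsilon$ of $F$. It is enough to show that

$$J(G_{i+1})\le J(G_i)+1\quad\text{and}\quad J(G_j)\ge j, \tag{2.3}$$

for then the first $i$ with $J(G_i)\ge j$ has $J(G_i)=j$.

For $K$, the first inequality follows from the definition and the second from identifiability.

For $M$, Lemma A.1 says that we may count the peaks of histograms. Up to a constant factor, adding an atom changes a histogram by raising at most one bar. Take a zigzag of the new histogram and lower that bar again. The zigzag survives unless the bar is one of its peaks. In that case, delete this peak and the higher adjacent valley (either one, if they tie). What remains is a zigzag of the old histogram with one peak fewer. This proves the first inequality.

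For the second, use the cut points $i-\delta$ and $i$, for $1\le i\le j$. As $\delta\to0$, the $j$ bars containing the added atoms grow without bound while the others stay bounded. □

The perturbations constructed here all have $J(G)<\infty$. Hence DGC, and with it (2.2), also holds for any model $\mathbf U\cap\{J<\infty\}$ with $\mathbf U$ open. Knowing in advance that the functional is finite does not restore an upper bound.

## 3. Existence of lower bounds

Write $|F-G|=\sup_x|F(x)-G(x)|$, and let $F_n$ be the empirical distribution. Donoho's lower confidence bound is $J(F_n;\varepsilon_n)$, where

$$J(F;\varepsilon)=\inf\{J(G):|G-F|\le\varepsilon\}.$$

Its consistency depends on lower semicontinuity. He obtains this for $L_p^k$ and $I$ by proving that $F\mapsto J(\Phi_h*F)$ is continuous, using results of Gabushin and of Port and Stone. Semicontinuity of that map is enough, and is easier.

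**LEMMA 3.1.** *The functionals $M$, $L_p^k$ and $I$ are lower semicontinuous under weak convergence.*

**PROOF.** Let $G_m\to F$ weakly and fix $h$. Each derivative of $\phi_h$ is bounded and continuous. So $\phi_h*G_m$ converges pointwise, with all its derivatives, to the positive function $\phi_h*F$. It follows that

$$J(\Phi_h*F)\le\liminf_mJ(\Phi_h*G_m)\le\liminf_mJ(G_m).$$

The first inequality is Fatou's lemma for $I$ and for $p<\infty$, and is immediate for $p=\infty$. For $M$ it holds because a zigzag involves finitely many strict inequalities. Now take the supremum over $h$. □

The functional $K$ is lower semicontinuous for $|\cdot|$ under Donoho's closure assumption, which is that each set $\{K\le r\}$ is closed. The remaining step is his, and we include it for completeness.

**THEOREM 3.2.** *Let $J$ be $M$, $L_p^k$, $I$ or, under the closure assumption, $K$.*

*(a) If $\varepsilon_n$ is the $1-\alpha$ quantile of the Kolmogorov statistic for a uniform sample, then $P_F\{J(F_n;\varepsilon_n)\le J(F)\}\ge1-\alpha$ for every $F$.*

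*(b) If $\varepsilon_n\to0$ and, almost surely, $|F_n-F|\le\varepsilon_n$ for all large $n$, then $J(F_n;\varepsilon_n)\to J(F)$ almost surely.*

**PROOF.** When $|F_n-F|\le\varepsilon_n$, the triangle inequality gives

$$J(F;2\varepsilon_n)\le J(F_n;\varepsilon_n)\le J(F).$$

In (a), the quantile transformation shows that this event has probability at least $1-\alpha$. In (b), the left side tends to $J(F)$ by semicontinuity. □

## 4. Discussion

**4.1. What has been simplified.** The proof of Theorem 2.1 dispenses with Donoho's Hellinger estimates and quantiles. It is a compact form of the standard argument cited in Section 1, and we claim no new idea there.

The main saving is in Theorem 2.2. The original argument works in a Sobolev space of densities, and then in a space of root densities. It rests on his Lemmas A.2–A.4, which use weak compactness, equivalence of Sobolev norms and interpolation. Restricting attention to a line segment removes all of this. The three estimates that remain are familiar ones; for the bound on $\int|g'|$, and for another proof of the semicontinuity of $I$, see Bobkov, Chistyakov and Götze (2014). The argument also covers $p=1$ and $\Lambda$, for which the original gives no details.

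In the discrete case, Donoho asserts that a suitably placed atom adds exactly one mode. The inequalities (2.3) make any choice of location unnecessary.

**4.2. The hypotheses.** Three qualifications made explicit above are implicit in the original proofs. None can simply be dropped.

First, $C_n$ is closed. Donoho's proof reads $B\notin C_n$ as saying that the upper endpoint of the interval is below $B$. Closing the interval preserves this and cannot decrease coverage, so Theorem 2.1 applies. Without that reading, $(-\infty,\infty)$ would omit $B=\infty$ and still cover every finite value.

Second, degenerate functionals must be excluded. We have $L_1^0\equiv1$, and $K\equiv1$ if every distribution is allowed as a component.

Third, Donoho states DGC over the whole of a strongly nonparametric model, but his proof considers only interior points. At other points it can fail. Take

$$\mathbf F=\{\Phi_1\}\cup\{G:M(G)\ge3\}\cup\{G:\tau(G,\Phi_1)>1/2\}.$$

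The middle set is open by Lemma 3.1 and dense by Theorem 2.2, so $\mathbf F$ is strongly nonparametric. The last set contains a translate of every distribution, so $M$ takes all its values on $\mathbf F$. Yet $M(\Phi_1)=1$, and no member of $\mathbf F$ near $\Phi_1$ has exactly two modes. The statistical conclusion is unaffected, because Theorem 2.1 needs DGC only over a dense subfamily.

## APPENDIX

**Counting modes.** A *histogram* of $F$, with cut points $t_0<\dots<t_r$, is the function equal to $\{F(t_i)-F(t_{i-1})\}/(t_i-t_{i-1})$ on $(t_{i-1},t_i]$ and to $0$ outside $(t_0,t_r]$. Interval averages are a familiar way to detect modes; see Li, Munk, Sieling and Walther (2020). The lemma below is a form of the variation-diminishing property of the Gaussian kernel used by Silverman (1981).

We use Descartes' rule of signs for exponential sums [Pólya and Szegő (1976), Part V, Problem 77]: if $\lambda_1<\dots<\lambda_q$ and the real numbers $a_i$ are nonzero, then $\sum a_ie^{\lambda_ix}$ has no more real zeros than $(a_i)$ has changes of sign.

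**LEMMA A.1.** *Let $N(F)$ be the supremum of $\operatorname{pk}(u)$ over all histograms $u$ of $F$. Then*

$$M(F)=N(F)=\lim_{h\to0}\operatorname{pk}(\phi_h*F).$$

**PROOF.** Take a histogram with $m$ peaks. By right continuity, its cut points can be moved slightly to the right, to continuity points of $F$, without losing a peak. For all small $h$, the histogram of $\Phi_h*F$ with these cut points then has at least $m$ peaks. The density $\phi_h*F$ attains its average in each bin and vanishes at infinity, so it too has at least $m$ peaks. Thus

$$\liminf_{h\to0}\operatorname{pk}(\phi_h*F)\ge N(F).$$

Conversely, fix $h$ and let $u$ be a nonzero histogram with $m$ peaks. Its nonzero jumps $c_i$, at points $s_1<\dots<s_q$, change sign $2m-1$ times. By Descartes' rule,

$$(\phi_h*u)'(x)=\sum_i c_i\phi_h(x-s_i)=\phi_h(x)\sum_i c_ie^{-s_i^2/(2h^2)}e^{s_ix/h^2}$$

has at most $2m-1$ zeros. A zigzag with $m+1$ peaks would force $2m+1$ zeros, so $\operatorname{pk}(\phi_h*u)\le m\le N(F)$.

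Let $u_r$ be the histogram that divides $(-r,r]$ into bins of width $1/r$. Then

$$\|\phi_h*u_r-\phi_h*F\|_\infty\le\|\phi_h'\|_\infty/r+\|\phi_h\|_\infty\{1-F(r)+F(-r)\}\to0.$$

Each zigzag of $\phi_h*F$ is therefore a zigzag of $\phi_h*u_r$ for large $r$. Hence $\operatorname{pk}(\phi_h*F)\le N(F)$ for every $h$. □
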